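# ON SUBEXPONENTIAL DETECTION OF NEGATIVE CURVATURE, TO A GIVEN TOLERANCE, AT DEAD POINTS WITH RANDOMLY ORIENTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dead point of a quadratic program is a local minimizer exactly when a certain matrix is copositive. The order $m$ of this matrix is the number of active constraints with zero multipliers. We study the test for arbitrary Hessians and linearly independent active constraints, when the senses of these $m$ inequalities are chosen uniformly at random. For a relative curvature tolerance $\gamma$, we give a randomized active-set procedure whose cost is $2^{O(\sqrt m/\varepsilon)}$ times a polynomial in $1/\gamma$ and the input length. The probability that a feasible direction of curvature at most $-\gamma$ exists, but no direction of negative curvature is found, is at most $\varepsilon$. No restriction is placed on the inertia. A second procedure is exact, never cycles, and examines $O((3/2)^m)$ working sets on average. Both bounds concern averages over the orientations, not the worst orientation.

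**Key words.** Quadratic programming, dead point, copositivity, negative curvature, sign-invariant model, subexponential algorithm.

**AMS subject classifications.** 90C20, 90C60, 65K05

## 1. Introduction

We consider the quadratic program

$$
\text{minimize}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad \mathcal Ax\ge\beta, \tag{1.1}
$$

where $H$ is symmetric and may be indefinite. An active-set method for (1.1) can reach a first-order point at which the reduced Hessian is positive definite and $m$ multipliers vanish. Such a *dead point* is a local minimizer if and only if an $m\times m$ matrix $\Theta$ is copositive (Contesse [6]). Deciding copositivity is co-NP-complete (Murty and Kabadi [16]).

Forsgren, Gill and Murray [8] showed how an inertia-controlling method can continue from a dead point by releasing one or two constraints at a time. Their procedure is correct when it stops, and they prove that it stops if $\Theta$ is positive semidefinite. For general $\Theta$ they do not exclude cycling.

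Finite tests, such as those of Cottle, Habetler and Lemke [7] and Väliaho [19], may examine about $2^m$ principal submatrices. Polynomial time suffices if $\Theta$ has at most one negative eigenvalue (Jargalsaikhan [11], Chen and Xia [5]), but the problem is co-NP-complete with two [5]. The approximation scheme of Bomze and de Klerk [4] is polynomial for a fixed tolerance. For a tolerance of order $m^{-3}$, the exponential time hypothesis rules out any subexponential worst-case bound (see Section 5).

We ask how much of this difficulty depends on which way the inequalities point. A constraint with a zero multiplier can be reversed without destroying the dead point. Each dead point therefore has $2^m$ *orientations*, all with the same objective and the same constraint hyperplanes. Averaging over orientations is the sign-invariant model used for the simplex method by Haimovich [9] and Adler and Megiddo [1], and for complementarity problems by Megiddo [13].

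Under the assumptions of Section 2.2, we prove two results for every rational $\Theta$.

* **Detection (Theorem 5.3).** Let $\|\Theta\|_2\le1$ and let the orientation be uniformly random. With $2^{O(\sqrt m/\varepsilon)}$ trials, each polynomial in $m$ and $1/\gamma$, the probability of missing feasible curvature of $-\gamma$ or less is at most $\varepsilon$. If only a fraction $\alpha$ of the orientations are not local minimizers, this probability can be reduced to $\varepsilon\alpha$ with $2^{O(\sqrt{m\ln(3/\alpha)}/\varepsilon)}$ trials. For fixed $\varepsilon$, the order of the exponent is unchanged for tolerances as small as $2^{-\sqrt m}$.
* **Verification (Theorem 6.4).** There is an exact, deterministic and finite test whose expected cost is $(3/2)^m$ times a polynomial in the input length. If each constraint is reversed only with probability $\delta\le\frac12$, the base becomes $2-\delta$.

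The first is the main result. We know of no earlier subexponential bound that covers almost all orientations of an arbitrary matrix. Efficient methods are known for particular Gaussian ensembles; see Montanari and Richard [14].

Several ingredients are borrowed. The comparison of orthants with coordinate subspaces is that of the Sauer–Shelah lemma, and was developed for convex sets by Lawrence [12]. Lemma 3.2 is the lowest case of the Mayer–Vietoris sequence. Lemma 3.4 adapts the standard bound on the total influence of a monotone Boolean function (see O'Donnell [17]). Random perturbation is used to avoid near-degeneracy, as in Spielman and Teng [18]. The new step is Lemma 5.1, which converts these counts into a bound on the success probability of a local method.

## 2. Basics

**2.1. Notation.** The principal submatrix of $M$ on an index set $F$ is $M_F$, and the part of column $i$ in the rows $F$ is $M_{Fi}$. An empty matrix is positive definite and has determinant one. The $j$-th unit vector is $e_j$.

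A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. A matrix $M$ is *copositive* if $v^TMv\ge0$ for all $v\ge0$. A *component* is a connected component. All sets considered are semialgebraic, and so have finitely many components.

**2.2. Assumptions.** The data and the feasible point $x$ are rational, and the following conditions from [8] hold.

**A1.** The matrix $A$ of all constraints active at $x$ has full row rank.

**A2.** There is a vector $\mu\ge0$ with $Hx+c=A^T\mu$.

**A3.** The matrix $Z^THZ$ is positive definite, where the columns of $Z$ form a basis for the null space of $A$.

**2.3. Optimality conditions.** Let $A_+$ and $A_0$ contain the rows of $A$ with positive and zero multipliers, and let $A_0$ have $m\ge1$ rows. Define $Y_0$ and $\Theta$ by

$$
A_+Y_0=0,\qquad A_0Y_0=I,\qquad Z^THY_0=0,\qquad \Theta=Y_0^THY_0 .
$$

**THEOREM 2.1** (Contesse [6]; see [8, Theorem 3.6]). *Under A1–A3, the point $x$ is a local minimizer of (1.1) if and only if $\Theta$ is copositive.*

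Suppose that $v\ge0$ and $v^T\Theta v<0$. Then $p=Y_0v$ satisfies $Ap\ge0$, $(Hx+c)^Tp=0$ and $p^THp<0$. A short positive step along $p$ is therefore feasible and reduces $\varphi$. We measure the curvature of this direction by $v^T\Theta v/\|v\|_2^2$.

Artificial constraints are reduced to this setting in [8, Section 5], and we do not consider them further.

**2.4. Orientations.** Reversing some constraints of $A_0$ replaces $A_0$ by $DA_0$ for a sign matrix $D$. Assumptions A1–A3 continue to hold. The matrix $Y_0$ becomes $Y_0D$, so $\Theta$ becomes $D\Theta D$.

The algorithms receive only $D\Theta D$. We write $\alpha(\Theta)$ for the fraction of sign matrices $D$ for which $D\Theta D$ is not copositive.

## 3. On the Components of a Set of Negative Curvature

In this section $M$ is any fixed symmetric $m\times m$ matrix, and $q(v)=v^TMv$. Let $\sigma\in\{-1,1\}^m$ and $b\in\{0,1\}^m$ be independent and uniform. For $0\le i\le m$, define

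$$
C_i=\{v:\ \sigma_jv_j\ge0\ \text{ for } j\le i,\quad v_j=0\ \text{ for } j>i \text{ with } b_j=0\},
$$

$$
N_i=\{v\in C_i:\ q(v)<0\}.
$$

Thus $C_0$ is a random coordinate subspace, on which negative curvature can be found by a factorization, and $C_m$ is a random orthant.

To compare $N_{i-1}$ with $N_i$, we fix the *context*

$$
(\sigma_1,\dots,\sigma_{i-1};\ b_{i+1},\dots,b_m).
$$

Let $C$ and $N$ denote $C_{i-1}$ and $N_{i-1}$ for $b_i=1$, and put

$$
N^0=\{v\in N:v_i=0\},\qquad N^\pm=\{v\in N:\pm v_i\ge0\}.
$$

Given the context, $N_{i-1}$ is equally likely to be $N$ or $N^0$, and $N_i$ is equally likely to be $N^+$ or $N^-$. Let $n_i$ and $n_i^0$ be the numbers of components of $N$ and $N^0$.

**LEMMA 3.1.** *The set $N_0$ has at most two components. If $v\in N_0$, then every component contains $v$ or $-v$.*

*Proof.* In suitable coordinates $(y,z,w)$ on $C_0$, we have $q=\|y\|^2-\|z\|^2$. Shrinking $y$ and $w$ to zero deforms $N_0$ onto $\{z\ne0\}$. This set is empty, connected, or a pair of opposite rays. □

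With each component $L$ of $N$ we associate a bipartite multigraph. Its vertices are the components of $N^+$ in $L$ and the components of $N^-$ in $L$. Its edges are the components of $N^0$ in $L$. An edge joins the two vertices, one of each sign, that contain it. Let $\nu(L)$ and $e(L)$ be the numbers of vertices and edges.

**LEMMA 3.2.** *The graph of $L$ is connected. In particular, $\nu(L)\le e(L)+1$.*

*Proof.* Suppose that the vertices split into two nonempty classes with no edge between them. Each vertex is closed in $N$, so the union of each class is closed in $N$. The two unions are disjoint, because a point common to two vertices lies in an edge that joins them. They cover $L$, which contradicts its connectedness. □

**LEMMA 3.3.** $\Pr(N_0\ne\emptyset)\le\Pr(N_m\ne\emptyset)$.

*Proof.* If $N^0$ is nonempty, so are both $N^+$ and $N^-$. If $N$ is nonempty, so is at least one of them. Averaging over contexts gives $\Pr(N_{i-1}\ne\emptyset)\le\Pr(N_i\ne\emptyset)$. □

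For $0<\alpha\le1$, put

$$
\Lambda=\alpha\sqrt{18\,m\ln(3/\alpha)} .
$$

**LEMMA 3.4.** *For $0\le i\le m$, let $g_i$ be a nonnegative function of $(b_{i+1},\dots,b_m)$. For $i\ge1$, define*

$$
a_i=\tfrac12\bigl(g_{i-1}|_{b_i=0}+g_{i-1}|_{b_i=1}\bigr),\qquad
d_i=\tfrac12\bigl(g_{i-1}|_{b_i=0}-g_{i-1}|_{b_i=1}\bigr).
$$

*If $g_0\le2$, $\Pr(g_0\ne0)\le\alpha$, and $g_i\le a_i$ for all $i\ge1$, then $\sum_i\mathbb E|d_i|\le\Lambda$.*

*Proof.* Let $\psi(s)=(s+\alpha)\ln(1+s/\alpha)-s$ for $s\ge0$. This function is nondecreasing, $\psi(0)=0$, and $\psi''(s)=1/(s+\alpha)$ is convex. For $|d|\le a$, it follows that

$$
\frac{\psi(a+d)+\psi(a-d)}2-\psi(a)
=\int_0^{|d|}(|d|-s)\,\frac{\psi''(a+s)+\psi''(a-s)}2\,ds
\ge\frac{d^2}{2(a+\alpha)} .
$$

Since $\psi(a_i)\ge\psi(g_i)$, we obtain

$$
\mathbb E\psi(g_{i-1})-\mathbb E\psi(g_i)\ge\mathbb E\frac{d_i^2}{2(a_i+\alpha)} .
$$

Summing over $i$ gives

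$$
\sum_i\mathbb E\frac{d_i^2}{a_i+\alpha}\le2\,\mathbb E\psi(g_0)\le2\alpha\psi(2)\le6\alpha\ln(3/\alpha).
$$

Also $\mathbb Ea_i=\mathbb Eg_{i-1}\le\mathbb Eg_0\le2\alpha$, so $\sum_i\mathbb E(a_i+\alpha)\le3m\alpha$. The Cauchy–Schwarz inequality completes the proof. □

Call $F\subseteq\{1,\dots,m\}\setminus\{i\}$ *pivotal for $i$* if $M_F$ is positive semidefinite and $M_{F\cup\{i\}}$ is not. Let $I_i(M)$ be the fraction of the $2^{m-1}$ sets $F$ that are pivotal for $i$.

**LEMMA 3.5.** *If $\Pr(N_m\ne\emptyset)\le\alpha$, then*

$$
\sum_i\mathbb E(n_i^0-n_i)\le2\Lambda\qquad\text{and}\qquad\sum_iI_i(M)\le\Lambda .
$$

*Proof.* Let $g_i$ be the number of components of $N_i$, averaged over $\sigma_1,\dots,\sigma_i$. Lemmas 3.1 and 3.3 give the hypotheses of Lemma 3.4 on $g_0$. By Lemma 3.2, the sets $N^+$ and $N^-$ together have at most $n_i+n_i^0$ components, so $g_i\le a_i$. The first bound follows because $\mathbb E(n_i^0-n_i)=2\,\mathbb Ed_i$.

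For the second, let $f(b)$ be the indicator of $N_0\ne\emptyset$, and take $g_i=\mathbb E(2f\mid b_{i+1},\dots,b_m)$. Then $g_i=a_i$. Since $f$ is nondecreasing in each $b_j$, we have $\mathbb E|d_i|=I_i(M)$. □

## 4. Descent with One Component Fixed

We now describe a local method that tries to move a point of $N$ to the hyperplane $v_i=0$ without leaving $N$.

**4.1. Perturbation of the matrix.** Let $\Theta'$ be symmetric with $\|\Theta'\|_2\le1$, and let $0<\gamma\le1$. Put $\kappa=\lceil2m^2/\gamma\rceil$. Let $R$ be the symmetric matrix obtained by rounding the entries of $\kappa\Theta'$ to nearest integers.

Let $E$ be symmetric with zero diagonal. Its entries above the diagonal are independent and uniform on $\{-m,\dots,m\}$, and are independent of $\sigma$ and $b$. Define

$$
M=R+E+(m^2-\tfrac12)I. \tag{4.1}
$$

**LEMMA 4.1.** *For every outcome of $E$, all principal minors of $2M$ are odd integers, $\|M\|_2\le2\kappa$, and*

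$$
\kappa\Theta'\preceq M\preceq\kappa\Theta'+(2m^2-1)I .
$$

*Consequently, $q(v)<0$ implies $v^T\Theta'v<0$. Conversely, if $\|v\|_2=1$ and $v^T\Theta'v\le-\gamma$, then $q(v)<0$.*

*Proof.* The integer matrix $2M$ is congruent to $I$ modulo 2. Moreover,

$$
\|R-\kappa\Theta'\|_2+\|E\|_2\le m/2+m(m-1)\le m^2-\tfrac12 .
$$

This gives the displayed inequalities. The other assertions follow from $\kappa\ge\kappa\gamma\ge2m^2$. □

In particular, a principal submatrix of $M$ that is not positive definite has a direction of negative curvature.

**4.2. Changes in the working set.** Fix $i$ and a context. In the following algorithm, $F$ is the set of variables that are currently free to move. All choices are made by fixed deterministic rules, and directions of negative curvature are obtained by rational symmetric elimination.

**ALGORITHM 4.1** (Descent toward the hyperplane $v_i=0$).

Given $v\in N$ with $v_i\ne0$, scale $v$ by a positive factor so that $|v_i|=1$. Repeatedly set

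$$
F=\{j<i:v_j\ne0\}\cup\{j>i:b_j=1\}
$$

and perform the applicable step below. When $M_F$ is positive definite, $u$ denotes the subspace minimizer, given by $u_i=v_i$, $u_F=-M_F^{-1}M_{Fi}v_i$, and $u_j=0$ elsewhere.

* **(a)** *$M_F$ is not positive definite.* Choose $p$ supported on $F$ with $q(p)<0$ and $p^TMv\le0$. If $p\in C$, **return** $p$. Otherwise, move $v$ along $p$ as far as possible within $C$.
* **(b)** *$M_F$ is positive definite and $u\ne v$.* Move $v$ along the segment to $u$ as far as possible within $C$.
* **(c)** *$M_F$ is positive definite and $u=v$.* Look for $j<i$ with $j\notin F$ and $\sigma_j(Mv)_j\le-\frac12\|v\|_\infty$. If there is none, **stop with failure**. Otherwise, replace $v$ by $v+\sigma_j\|v\|_\infty e_j/(4\kappa)$.

A point $v\in N$ with $|v_i|=1$ at which the algorithm stops in step (c) is called a *trap*.

**LEMMA 4.2.** *Algorithm 4.1 stops after $O(m^3\kappa^2\ln\kappa)$ steps. If it starts in a component $L$ of $N$, it either returns a point of $L\cap N^0$ or stops at a trap in $L$.*

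*Proof.* All moves stay in $C$ and leave $v_i$ unchanged. The function $q$ does not increase along the moves in (a) and (b). In (c),

$$
q(v+s\sigma_je_j)\le q(v)-s\|v\|_\infty+2\kappa s^2 .
$$

Thus $q$ is at most $q(v)$ throughout this move, and it falls by at least $\|v\|_\infty^2/(8\kappa)$. The iterates therefore remain in $L$.

A returned vector $p$ has $p_i=0$. The segment from $v$ to $p$ lies in $C$. The function $q$ is negative on it, because $q(v)<0$, $q(p)<0$ and $p^TMv\le0$. Hence $p\in L\cap N^0$.

Since $|q(v)|\le2\kappa m\|v\|_\infty^2$, each move in (c) multiplies $|q|$ by at least $1+1/(16m\kappa^2)$. At the start of step (c),

$$
q(v)=\det M_{F\cup\{i\}}/\det M_F ,
$$

so Lemma 4.1 gives $(4\kappa)^{-m}\le2|q(v)|\le(4\kappa)^m$. Step (c) therefore occurs $O(m^2\kappa^2\ln\kappa)$ times.

Each move in (a) or (b) either removes an index from $F$ or is followed by step (c). There are thus at most $m$ consecutive moves of these two kinds. □

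The iterates also have polynomial encoding length. Indeed, the vectors $p$ and $u$ are computed from submatrices of $M$ alone, up to sign. A move blocked by index $j$ replaces $v$, up to positive scaling, by $v-(v_j/p_j)p$ or $v-(v_j/u_j)u$. These are linear maps with coefficients of polynomial length, and at most $m$ of them are composed before $v$ is reset to a subspace minimizer.

**4.3. The number of traps.** Let $t_i$ be the number of traps for the index $i$ and the given context.

**LEMMA 4.3.** *With expectations taken over the context and $E$,*

$$
\mathbb Et_i\le2\sqrt{\mathrm e}\;\mathbb E\,I_i(M).
$$

*Proof.* At a trap, $M_F$ is positive definite and $q(v)<0$, so $F$ is pivotal for $i$. Given $M$, the trap is determined by $F$ and the sign of $v_i$.

Fix a pivotal $F$ and this sign, and let $v$ be the corresponding subspace minimizer. Let $\tau$ be the number of indices $j<i$ outside $F$ for which

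$$
|(Mv)_j|<\tfrac12\|v\|_\infty . \tag{4.2}
$$

If $v$ is to be a trap with free set $F$, the context is restricted in three ways:

* every $b_j$ with $j>i$ is prescribed by $F$;
* for $j<i$ in $F$, the sign $\sigma_j$ must be that of $v_j$;
* for $j<i$ outside $F$, the sign $\sigma_j$ must be that of $(Mv)_j$, unless (4.2) holds.

The probability of such a context is at most $2^{\tau-(m-1)}$.

Now condition on $M_{F\cup\{i\}}$. This determines whether $F$ is pivotal. If it is, it also determines $v$ and an index $k\in F\cup\{i\}$ with $|v_k|=\|v\|_\infty$. The rows of $E$ outside $F\cup\{i\}$, restricted to the columns $F\cup\{i\}$, remain independent.

Once the other entries of such a row $j$ are fixed, at most one value of $E_{jk}$ satisfies (4.2). The conditional expectation of $2^\tau$ is therefore at most

$$
\Bigl(1+\frac1{2m+1}\Bigr)^m<\sqrt{\mathrm e}.
$$

Summing over $F$ and the two signs of $v_i$ proves the lemma. □

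## 5. Detection of Negative Curvature

The main procedure finds negative curvature in a random coordinate subspace, and then imposes the sign constraints one at a time.

**ALGORITHM 5.1** (Search for a feasible direction of negative curvature).

The input is a symmetric matrix $\widetilde\Theta$ with $\|\widetilde\Theta\|_2\le1$, a tolerance $\gamma$ and an integer $T$.

Draw $\sigma$ uniformly. Put $\Sigma=\operatorname{diag}(\sigma)$ and $\Theta'=\Sigma\widetilde\Theta\Sigma$, and form $M$ by (4.1). Keeping $\sigma$ and $M$ fixed, perform up to $T$ independent trials as follows.

1. Draw $b$ uniformly. If $N_0$ is empty, the trial fails. Otherwise, compute $v\in N_0$ and multiply it by a random sign.
2. For $i=1,\dots,m$, perform *stage $i$*: if $\sigma_iv_i<0$, replace $v$ by the output of Algorithm 4.1. If that algorithm fails, the trial fails.
3. If all stages succeed, return $\Sigma v$.

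After stage $i$ of a surviving trial, $v$ belongs to $N_i$. By Lemma 4.1, any returned vector is nonnegative and has negative curvature for $\widetilde\Theta$.

For the analysis, fix $M$ and regard $\sigma$ as uniform. Given $\sigma_1,\dots,\sigma_i$ and $b_{i+1},\dots,b_m$, let $K$ be a component of $N_i$. Let $\pi(K)$ be the probability that a trial survives stage $i$ with $v\in K$. This probability is over $b_1,\dots,b_i$ and the initial sign, and it does not depend on $\sigma_{i+1},\dots,\sigma_m$. Define

$$
\Phi_i=\mathbb E\sum_{K\text{ a component of }N_i}\ln\frac1{\pi(K)} .
$$

All terms are nonnegative. By Lemma 3.1, $\pi(K)\ge\frac12$ when $i=0$, so

$$
\Phi_0\le(2\ln2)\Pr(N_0\ne\emptyset). \tag{5.1}
$$

The next lemma shows that $\Phi_i$ can grow only through components that contain a trap or are cut into more than two pieces.

**LEMMA 5.1.** *Every $\pi(K)$ is positive, and for $1\le i\le m$,*

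$$
\Phi_i\le\Phi_{i-1}+\mathbb E\bigl[\,3(n_i^0-n_i)+4t_i\,\bigr].
$$

*Proof.* We use induction on $i$. Fix a context and a component $L$ of $N$, and consider the graph of $L$. Here $\pi(L)$ refers to stage $i-1$ with $b_i=1$. For an edge $J$, the value $\pi(J)$ refers to stage $i-1$ with $b_i=0$. For a vertex $K$, the value $\pi(K)$ refers to stage $i$ with $\sigma_i$ equal to the sign of $K$.

Call $L$ *regular* if $\nu(L)=2$ and $L$ contains no trap.

*Regular components.* By Lemma 3.2, the vertices of a regular $L$ are $K^+=L\cap N^+$ and $K^-=L\cap N^-$, and some edge $J$ joins them.

If $b_i=0$ and $v\in J$, then stage $i$ leaves $v$ in $K^{\sigma_i}$. If $b_i=1$ and $v\in L$, then either $v$ is already in $K^{\sigma_i}$, or Lemma 4.2 shows that stage $i$ moves it there. Hence

$$
\pi(K^\pm)\ge\tfrac12\bigl(\pi(L)+\pi(J)\bigr)\ge\sqrt{\pi(L)\pi(J)} .
$$

Summing over the vertices $K$ and the edges $J$ of $L$, we obtain

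$$
\sum_K\ln\frac1{\pi(K)}\le\ln\frac1{\pi(L)}+\sum_J\ln\frac1{\pi(J)} . \tag{5.2}
$$

*Irregular components.* Let $\nu=\nu(L)$. The vertices cover $L$. Given $b_i=1$, some vertex $K_0$ therefore contains $v$ after stage $i-1$ with probability at least $\pi(L)/\nu$. Such a point is not moved when $\sigma_i$ is the sign of $K_0$. Thus

$$
\pi(K_0)\ge\pi(L)/(2\nu).
$$

Choose a spanning tree rooted at $K_0$. For each other vertex $K$, let $J_K$ be the edge to its parent. These edges are distinct, and the case $b_i=0$ gives

$$
\pi(K)\ge\pi(J_K)/2 .
$$

It follows that (5.2) holds with the additional term $\nu\ln2+\ln\nu\le2\nu$ on the right.

Both cases show that the probabilities at stage $i$ are positive. Sum over $L$, divide by two, and average over contexts. This gives

$$
\Phi_i\le\Phi_{i-1}+\mathbb E\sum_{L\text{ irregular}}\nu(L). \tag{5.3}
$$

*Counting the irregular vertices.* By Lemma 4.2, a component without a trap meets $N^0$, so it has $\nu(L)\ge2$. Lemma 3.2 now gives the following bounds.

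* If $L$ is regular, then $0\le3(e(L)-1)$.
* If $L$ is irregular and has no trap, then $\nu(L)\ge3$, so $\nu(L)\le3(\nu(L)-2)\le3(e(L)-1)$.
* If $L$ has a trap, then $\nu(L)\le e(L)+1\le3(e(L)-1)+4$.

We have $\sum_L(e(L)-1)=n_i^0-n_i$, and at most $t_i$ components have a trap. Substitution in (5.3) completes the proof. □

**LEMMA 5.2.** *If $0<\pi\le1$ and $T\ge2$, then $(1-\pi)^T\le2\ln(1/\pi)/\ln T$.*

*Proof.* If $\pi\le T^{-1/2}$, the right-hand side is at least one. Otherwise, $\pi(T-1)\ge(T-1)/\sqrt T\ge\ln T$. In that case,

$$
(1-\pi)^T\le(1-\pi)\,\mathrm e^{-\pi(T-1)}\le\frac{\ln(1/\pi)}T\le\frac{\ln(1/\pi)}{\ln T}. \qquad\square
$$

We say that Algorithm 5.1 *misses* if it returns nothing although some $v\ge0$ with $\|v\|_2=1$ satisfies $v^T\widetilde\Theta v\le-\gamma$.

**THEOREM 5.3.** *Let $\Theta$ be any rational symmetric $m\times m$ matrix with $\|\Theta\|_2\le1$. Let $\gamma\in(0,1]$ be rational, let $T\ge2$, and let $\alpha\in(0,1]$ satisfy $\alpha\ge\alpha(\Theta)$. Apply Algorithm 5.1 to $\widetilde\Theta=D\Theta D$, where $D$ is a uniformly random sign matrix.*

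1. *Any returned vector is nonnegative and has negative curvature for $\widetilde\Theta$.*
2. *After polynomial-time preprocessing, each trial takes a number of bit operations polynomial in $m$ and $1/\gamma$.*
3. *With probability taken over $D$ and the choices of the algorithm,*

$$
\Pr(\text{miss})\le\frac{166\,\alpha\sqrt{m\ln(3/\alpha)}}{\ln T}\le\frac{175\sqrt m}{\ln T}.
$$

*Proof.* Parts 1 and 2 follow from Lemmas 4.1 and 4.2 and the remark on encoding lengths.

For part 3, observe that $\Sigma D$ is uniform and independent of $\Sigma$. Hence $\sigma$ is independent of $\Theta'=(\Sigma D)\Theta(\Sigma D)$ and of $E$. Condition on $\Theta'$, and note that $\alpha(\Theta')=\alpha(\Theta)$. By Lemma 4.1, $\Pr(N_m\ne\emptyset)\le\alpha$ for every outcome of $E$.

Sum Lemma 5.1 over $i$ and average over $E$. Inequality (5.1) and Lemmas 3.3, 3.5 and 4.3 give

$$
\mathbb E\,\Phi_m\le2\alpha\ln2+6\Lambda+8\sqrt{\mathrm e}\,\Lambda\le83\,\alpha\sqrt{m\ln(3/\alpha)} .
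$$

By Lemma 4.1, a miss can occur only if $N_m$ is nonempty. Given $\sigma$ and $M$, let $K$ be any component of $N_m$. All $T$ trials fail with probability at most $(1-\pi(K))^T$. Lemma 5.2 therefore yields

$$
\Pr(\text{miss})\le2\,\mathbb E\,\Phi_m/\ln T .
$$

This proves the first inequality of part 3. The second holds because $\alpha\sqrt{\ln(3/\alpha)}$ is increasing on $(0,1]$. □

Thus $T=\lceil\exp(175\sqrt m/\varepsilon)\rceil$ gives a miss probability of at most $\varepsilon$. With $T=\lceil m^{\sqrt m}\rceil$, the miss probability tends to zero uniformly in $\Theta$.

The average over orientations is unlikely to be removable. For a graph on $m$ vertices with adjacency matrix $G$, and for $1\le k\le m$, consider

$$
(k-\tfrac12)(I+G)-\mathbf 1\mathbf 1^T .
$$

By Motzkin and Straus [15], the minimum of $v^T(I+G)v$ on the unit simplex is the reciprocal of the stability number. The displayed matrix is therefore copositive if there is no stable set of size $k$. Otherwise, after division by the norm bound $2m^2$, it has feasible curvature at most $-1/(4m^3)$. A subexponential method for every orientation would thus contradict the randomized exponential time hypothesis [10].

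## 6. Exact Verification of Local Optimality

Failure of Algorithm 5.1 is not a proof of optimality. Bandeira, Kunisky and Wein [3] give evidence that such proofs cannot in general be found in subexponential time, even for shifted Gaussian matrices. We show that the base of the exponential can nevertheless be reduced on average.

Scale $\Theta$ to have integer entries. In this section, put

$$
B=1+\sum_{j,k}|\Theta_{jk}|,\qquad M=2B^m\Theta+I,\qquad q(v)=v^TMv .
$$

Reversing constraints replaces $M$ by $DMD$.

**LEMMA 6.1.** *All principal submatrices of $M$ are nonsingular, and $M$ is copositive if and only if $\Theta$ is.*

*Proof.* The principal minors of $M$ are odd. If $\Theta$ is copositive, so is $M$.

Otherwise, the minimum of $v^T\Theta v$ over nonnegative unit vectors is a negative eigenvalue $\lambda$ of the principal submatrix on the support of a minimizer. The nonzero eigenvalues of that submatrix have modulus at most $B$, and their product is a nonzero integer. Hence $\lambda\le-B^{1-m}$, and $2B^m\lambda+1<0$. □

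For an index $j$ and a set $F\subseteq\{j+1,\dots,m\}$, call $(j,F)$ *admissible* if $M_F$ is positive definite and

$$
z=-M_F^{-1}M_{Fj}>0 .
$$

Every pair $(j,\emptyset)$ is admissible. Let $v(j,F)$ be the vector with entry $1$ in position $j$, entries $z$ on $F$, and zeros elsewhere.

**LEMMA 6.2.** *The matrix $M$ fails to be copositive if and only if $q(v(j,F))<0$ for some admissible pair.*

*Proof.* Sufficiency is immediate. For necessity, choose $v\ge0$ of minimal support with $q(v)<0$. Let $j$ be the least index of the support, let $F$ be the rest of it, and scale so that $v_j=1$.

Suppose that $M_F$ is not positive definite. By Lemma 6.1, there is a vector $p$ supported on $F$ with $q(p)<0$ and $p^TMv\le0$. Minimality shows that $p$ has a negative entry. Moving from $v$ along $p$ until an entry vanishes then contradicts minimality.

Hence $M_F$ is positive definite, and $q$ is negative on the segment from $v$ to the subspace minimizer with entries $1$ and $z$. If some entry of $z$ were nonpositive, this segment would contain a nonnegative vector of smaller support. Thus $z>0$. □

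**LEMMA 6.3.** *Let $(j,F)$ be admissible with $F\ne\emptyset$, and put $W=M_F^{-1}$. Let $k$ be the least index that minimizes $z_k^2/W_{kk}$ over $F$. Then $(j,F\setminus\{k\})$ is admissible.*

*Proof.* The smaller principal submatrix is positive definite. The vector $z'=z-(z_k/W_{kk})We_k$ has $z'_k=0$ and satisfies the stationarity equations on $F\setminus\{k\}$. For $l\ne k$, positive definiteness gives $W_{lk}<\sqrt{W_{ll}W_{kk}}$. Therefore

$$
z'_l>z_l-z_k\sqrt{W_{ll}/W_{kk}}\ge0 . \qquad\square
$$

Call $(j,F\setminus\{k\})$ the *parent* of $(j,F)$. The admissible pairs form $m$ rooted trees, which can be traversed by the reverse search of Avis and Fukuda [2].

**ALGORITHM 6.1** (Exact test at a dead point).

For $j=1,\dots,m$, perform a depth-first search from $(j,\emptyset)$. At a pair $(j,F)$, return $v(j,F)$ if $q(v(j,F))<0$. Otherwise, visit each admissible pair $(j,F\cup\{k\})$ whose parent is $(j,F)$. If no vector is returned, declare that $x$ is a local minimizer.

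**THEOREM 6.4.** *Under A1–A3 and for every orientation, Algorithm 6.1 terminates, uses polynomial space, and either verifies that $x$ is a local minimizer or yields a feasible direction of negative curvature.*

*Suppose that each of the $m$ constraints is reversed independently with probability $\delta\in(0,\frac12]$. Then the expected number of pairs visited is at most $2(2-\delta)^m$, and each visit takes time polynomial in the input length.*

*Proof.* By Lemma 6.3, a complete search visits every admissible pair exactly once. Correctness follows from Lemmas 6.1 and 6.2 and Theorem 2.1. The depth is less than $m$, and each visit requires $O(m)$ rational factorizations.

Reversal by $D$ preserves the definiteness of $M_F$ and replaces $z_l$ by $D_{jj}D_{ll}z_l$. Given $D_{jj}$, admissibility therefore allows at most one value of $D_{ll}$ for each $l\in F$. Its probability is at most $(1-\delta)^{|F|}$. Summing over all pairs gives

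$$
\sum_{j=1}^m(2-\delta)^{m-j}\le\frac{(2-\delta)^m}{1-\delta}\le2(2-\delta)^m . \qquad\square
$$

## 7. Conclusions

For any Hessian and linearly independent active constraints, feasible negative curvature at a dead point can be detected to a relative tolerance of $2^{-\sqrt m}$ in subexponential time, for almost all orientations of the constraints with zero multipliers. Exact verification is possible without cycling, at an expected cost of $(3/2)^m$ times a polynomial.

These results do not improve the bound for the worst orientation. The constants in Theorem 5.3 are large, so its content is asymptotic. We have not determined whether the exponent $\sqrt m$ can be reduced, or whether the dependence on $1/\gamma$ can be made logarithmic.

## REFERENCES

[1] I. Adler and N. Megiddo, *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, J. ACM, 32 (1985), pp. 871–895.

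[2] D. Avis and K. Fukuda, *Reverse search for enumeration*, Discrete Appl. Math., 65 (1996), pp. 21–46.

[3] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Average-case integrality gap for non-negative principal component analysis*, in Proc. Mathematical and Scientific Machine Learning, 2021.

[4] I. M. Bomze and E. de Klerk, *Solving standard quadratic optimization problems via linear, semidefinite and copositive programming*, J. Global Optim., 24 (2002), pp. 163–185.

[5] Y. Chen and Y. Xia, *Standard quadratic programming is NP-hard with one negative direction*, arXiv:2612.16731, 2026.

[6] L. B. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math., 34 (1980), pp. 315–332.

[7] R. W. Cottle, G. J. Habetler, and C. E. Lemke, *On classes of copositive matrices*, Linear Algebra Appl., 3 (1970), pp. 295–310.

[8] A. Forsgren, P. E. Gill, and W. Murray, *On the identification of local minimizers in inertia-controlling methods for quadratic programming*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 730–746.

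[9] M. Haimovich, *The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs*, report, Columbia University, 1983.

[10] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[11] B. Jargalsaikhan, *Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue*, Electron. J. Linear Algebra, 26 (2013), pp. 754–761.

[12] J. Lawrence, *Lopsided sets and orthant-intersection by convex sets*, Pacific J. Math., 104 (1983), pp. 155–173.

[13] N. Megiddo, *On the expected number of linear complementarity cones intersected by random and semi-random rays*, Math. Program., 35 (1986), pp. 225–235.

[14] A. Montanari and E. Richard, *Non-negative principal component analysis: message passing algorithms and sharp asymptotics*, IEEE Trans. Inform. Theory, 62 (2016), pp. 1458–1484.

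[15] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[16] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[19] H. Väliaho, *Criteria for copositive matrices*, Linear Algebra Appl., 81 (1986), pp. 19–34.
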